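# Which Auxiliary Symbols Eliminate Disjunction over Infinite Structures?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which auxiliary symbols are needed to translate disjunctive logic programs into normal logic programs under the general stable model semantics over infinite structures. Zhang and Zhang gave such a translation with ten auxiliary predicates, four of them ternary. A fixed finite auxiliary vocabulary is shown to suffice for all disjunctive programs if and only if it contains two unary functions or a symbol of arity at least two. The translation with two unary functions introduces no predicate and is computable in polynomial time. The lower bound is unconditional, and one program of three rules witnesses it at every infinite cardinality. If the given program has auxiliary symbols of its own, one binary predicate replaces all of them over infinite structures. Symbols of arity at most one can always do so over countably infinite structures, but not at any uncountable cardinality.

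## 1 Introduction

In a normal logic program, every true atom is justified by a chain of rule applications. Disjunction in rule heads adds reasoning by cases, and with it a direct way to state indefinite knowledge. Both languages are usually read under the stable model semantics [Gelfond and Lifschitz, 1988]. Its generalization [Ferraris et al., 2011; Lin and Zhou, 2011] allows them to be interpreted over arbitrary structures.

A basic question about the two languages is what it costs to remove disjunction. Zhang and Zhang [2013] proved that, over infinite structures, every disjunctive program is equivalent to a normal program with auxiliary symbols. Their translation uses ten auxiliary predicates, four of them ternary, and a set of individual constants that grows with the program. Over finite structures they measured the cost of a translation by the arities of its auxiliary symbols. Here we determine this cost over infinite structures, down to the number of symbols.

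Our results are the following. Firstly, over infinite structures, two auxiliary unary functions suffice, and the normal program can keep exactly the intensional predicates of the given one. Secondly, over infinite structures, one binary predicate suffices, and it also absorbs all auxiliary symbols of the given program. Thirdly, one unary function does not suffice, however many unary predicates, propositions and individual constants accompany it. Together these results classify all finite auxiliary vocabularies (Theorem 4). Lastly, we give the corresponding classification for programs that already have auxiliary symbols, where countable and uncountable structures behave differently. We also show that, from arity two on, passing from finite to arbitrary structures costs no additional arity.

## 2 Preliminaries

We work in ZFC, and all vocabularies and programs are finite. Structures $\mathbb A,\mathbb B$ are interpreted over a domain $A$. We write $\mathsf{FIN}$, $\mathsf{INF}$ and $\mathsf{CARD}_\kappa$ for the classes of finite structures, infinite structures and structures of cardinality $\kappa$. Equivalence of sentences over a class $\mathcal C$ is written $\equiv_{\mathcal C}$, and equal expressive power of two sets of sentences is written $\simeq_{\mathcal C}$. A function $s:A\to A$ *terminates* if for every $a\in A$ there is an $n$ with $s^{n+1}(a)=s^n(a)$.

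### 2.1 Logic Programs

The body of a *rule* is a conjunction of literals, and its head is a disjunction of atoms without equality. A rule with empty head $\bot$ is a *constraint*. A *disjunctive program* $\Pi$ is a set of rules. It is *normal* if no head has more than one atom. The predicates that occur in heads are *intensional*. We write a rule $\gamma$ as

$$\gamma^-\wedge\vartheta_1\wedge\dots\wedge\vartheta_k\to\zeta_1\vee\dots\vee\zeta_l ,$$

where the *premises* $\vartheta_i$ are the unnegated intensional atoms of the body and $\gamma^-$ is the rest of the body.

An *instance* $(\gamma,\alpha)$ consists of a rule and an assignment to its variables. Let $\vartheta[\alpha]$ be the ground atom obtained by evaluating the terms of $\vartheta$ under $\alpha$. The *reduct* $\Pi^{\mathbb A}$ consists of the propositional rules $\bigwedge_i\vartheta_i[\alpha]\to\bigvee_j\zeta_j[\alpha]$ for all instances in which $\gamma^-$ is true in $\mathbb A$. Let $\mathrm{Ins}(\mathbb A)$ be the set of true intensional ground atoms. It is a model of $\Pi^{\mathbb A}$ iff $\mathbb A$ satisfies the rules classically.

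The stable models of $\Pi$ are the models of a second-order sentence $\mathrm{SM}(\Pi)$. We use only the following description, which may be taken as the definition.

**Proposition 1** ([Zhang and Zhang, 2013], Proposition 1). *$\mathbb A$ is a stable model of $\Pi$ iff $\mathrm{Ins}(\mathbb A)$ is a minimal model of $\Pi^{\mathbb A}$.*

Given a map $\mathrm{rk}:\mathrm{Ins}(\mathbb A)\to\omega$, an instance *supports* an atom $p$ if its head is $p$, its body is true, and its premises have smaller rank than $p$. The next fact is standard (cf. [Fages, 1994]). The ranks can be taken to be the stages at which atoms enter the least model of the reduct.

**Proposition 2.** *$\mathbb A$ is a stable model of a normal program iff it satisfies the rules classically and, for some $\mathrm{rk}$, every atom of $\mathrm{Ins}(\mathbb A)$ has a supporting instance.*

In particular, adding constraints to a normal program just discards the stable models that violate them. Any universal sentence can be imposed in this way, with one constraint for each clause of its conjunctive normal form.

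Let $\mathrm{DLP}^k_{\mathrm F}$ be the set of sentences $\exists\sigma\,\mathrm{SM}(\Pi)$ in which $\sigma$ is a set of predicates and functions of arity at most $k$. The symbols in $\sigma$ are *auxiliary* and the others are *visible*. We omit the subscript if $\sigma$ contains only predicates, omit $k$ if arities are unrestricted, and write $\mathrm{NLP}$ for $\mathrm{DLP}$ if $\Pi$ is normal.

Let $\varsigma$ be a vocabulary of new symbols.

- $\varsigma$ *eliminates disjunction* over $\mathcal C$ if for every disjunctive program $\Pi$ there is a normal program $\Pi'$ with $\mathrm{SM}(\Pi)\equiv_{\mathcal C}\exists\varsigma\,\mathrm{SM}(\Pi')$.
- $\varsigma$ *captures* $\mathrm{DLP}_{\mathrm F}$ over $\mathcal C$ if the same holds with an arbitrary sentence of $\mathrm{DLP}_{\mathrm F}$ in place of $\mathrm{SM}(\Pi)$.

In both cases $\Pi'$ may use only the visible symbols and $\varsigma$. Any of these predicates may be intensional in $\Pi'$.

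### 2.2 Generating Functions by Terms

Part (a) of the next lemma is due to Sierpiński [1935], with the proof of Banach [1935]. Part (b) goes back to Łoś [1950], and our proof is close to that of Goldstern [2010].

**Lemma 1.** *Let $\rho$ be a finite set of function symbols of positive arity.*

*(a) If they are all unary, one can assign to them terms in two unary symbols $f,g$ such that, on any infinite set, every interpretation of $\rho$ is given by these terms under some interpretation of $f,g$.*

*(b) For arbitrary $\rho$, the same holds with one binary symbol $h$ in place of $f,g$.*

*Proof.* (a) Let $u_1,\dots,u_m:A\to A$. Partition $A$ into $A_0,A_1,\dots$, and partition $A_0$ into $B_1,B_2,\dots$, with all parts of size $|A|$. Let $f$ map $A_n$ bijectively onto $A_{n+1}$ for $n\ge0$, and let $g$ map $A_n$ bijectively onto $B_n$ for $n\ge1$. Then $gf^igf$ is a bijection from $A$ onto $B_i$. So $g$ can be defined on $B_i$ in such a way that $u_i=ggf^igf$.

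(b) Fix an injection $p:A^2\to A$. Every function of positive arity is a unary function composed with an iterate of $p$. It therefore suffices to obtain $p$ and given unary functions $u_1,\dots,u_m$. Identify $A$ with $A'\times\omega$, where $|A'|=|A|$, and put $d(b,n)=(b,n+1)$. Include among the $u_i$ two injections $e_0,e_1$ with ranges in $A'\times\{0\}$ and $A'\times\{1\}$ respectively. Define

$$h(x,x)=d(x),\qquad h(x,d^i(x))=u_i(x)\ \ (1\le i\le m),\qquad h(e_1(x),e_0(y))=p(x,y).$$

These clauses concern disjoint sets of pairs. They express $d$, the $u_i$ and $p$ in turn by terms in $h$. ∎

The lemma also applies to auxiliary predicates that are not intensional, and to nullary symbols. A nullary symbol is first replaced by a unary one applied to a fresh variable, with a universal condition saying that it is constant. An atom $Q(t_1,\dots,t_n)$ is then replaced by $F_Q(t_1,\dots,t_n)=t_1$, where $F_Q$ is a new function. Under corresponding interpretations, these substitutions and those of Lemma 1 change neither truth values nor reducts.

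## 3 Infinite Structures

This section gives two translations and a lower bound that matches them.

### 3.1 Two Unary Functions

The plan is to guess, for each true atom, a tree of case distinctions showing that the atom cannot be dropped. Universal conditions can check such trees locally, but cannot check that they are finite. For this we use the true atoms of the given program as a clock.

Let $\Pi$ be a disjunctive program with set $\tau$ of intensional predicates and variables among $x_1,\dots,x_q$. All symbols introduced below are new and unary. Predicates are written in capitals, and functions in lower case.

**1.** Let $\lfloor z\rfloor_P$ denote $P(\mathit{arg}_1z,\dots,\mathit{arg}_mz)$, where $m$ is the arity of $P\in\tau$. Let $z\approx P(t_1,\dots,t_m)$, read "$z$ names $P(\bar t)$", denote $\mathrm{NAME}_P(z)\wedge\bigwedge_i\mathit{arg}_iz=t_i$. Let $\mathrm{name}(z)$ denote $\bigvee_{P\in\tau}\mathrm{NAME}_P(z)$. The program $\Pi_1$ has the following rules for all $P,Q\in\tau$:

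$$\mathrm{NAME}_P(z)\wedge\mathit{prev}\,z=z\to\lfloor z\rfloor_P\tag{1}$$

$$\mathrm{NAME}_P(z)\wedge\mathrm{NAME}_Q(\mathit{prev}\,z)\wedge\lfloor\mathit{prev}\,z\rfloor_Q\to\lfloor z\rfloor_P\tag{2}$$

**2.** Let $\theta_1$ be the conjunction of the universal closures of the rules of $\Pi$ and of the following formulae, for all $P\in\tau$:

$$\mathrm{NAME}_P(z)\to\lfloor z\rfloor_P\wedge\textstyle\bigwedge_{Q\ne P}\neg\mathrm{NAME}_Q(z)\tag{3}$$

$$z\approx P(\bar x)\wedge z'\approx P(\bar x)\to z=z'\tag{4}$$

$$\mathit{prev}\,z\ne z\to\mathrm{name}(z)\wedge\mathrm{name}(\mathit{prev}\,z)\tag{5}$$

**3.** Let $\mathrm{node}(v)$ denote $\bigvee_{\gamma\in\Pi}\mathrm{RULE}_\gamma(v)$. Let $\chi\langle v\rangle$ be the formula $\chi$ with each $x_i$ replaced by $\mathit{val}_iv$. Let $\theta_2$ be the conjunction of the universal closures of

$$\mathrm{name}(z)\to\mathrm{node}(\mathit{root}\,z)\wedge\mathrm{ROOT}(\mathit{root}\,z)\wedge\mathit{goal}(\mathit{root}\,z)=z\tag{6}$$

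$$\begin{aligned}\mathrm{LOOK}(u)\to{}&\neg\mathrm{ROOT}(\mathit{at}\,u)\wedge\big[\mathit{key}\,u=\mathit{last}(\mathit{at}\,u)\ \vee\\&\big(\mathrm{LOOK}(\mathit{next}\,u)\wedge\mathit{at}(\mathit{next}\,u)=\mathit{up}(\mathit{at}\,u)\wedge\mathit{key}(\mathit{next}\,u)=\mathit{key}\,u\big)\big]\end{aligned}\tag{7}$$

and, for each $\gamma\in\Pi$, each premise $\vartheta_i$ and each head atom $\zeta_j$ of $\gamma$, of

$$\mathrm{RULE}_\gamma(v)\to\gamma^-\langle v\rangle\tag{8}$$

$$\mathrm{RULE}_\gamma(v)\to\mathrm{LOOK}(\mathit{look}_iv)\wedge\mathit{at}(\mathit{look}_iv)=v\wedge\mathit{key}(\mathit{look}_iv)\approx\vartheta_i\langle v\rangle\tag{9}$$

$$\begin{aligned}&\mathrm{RULE}_\gamma(v)\wedge\zeta_j\langle v\rangle\wedge\neg(\mathit{goal}\,v\approx\zeta_j\langle v\rangle)\to\\&\qquad\mathrm{node}(w)\wedge\mathit{up}\,w=v\wedge\mathit{goal}\,w=\mathit{goal}\,v\wedge\mathit{last}\,w\approx\zeta_j\langle v\rangle\\&\qquad\wedge\ \mathit{clock}\,w=\mathit{prev}(\mathit{clock}\,v)\wedge\mathit{clock}\,w\ne\mathit{clock}\,v.\end{aligned}\tag{10}$$

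In (10), $w$ abbreviates $\mathit{child}_jv$. Let $\Pi_2$ be the set of constraints that impose $\theta_1\wedge\theta_2$.

Informally, a node applies an instance of a rule and has one child for each true head atom other than the goal. A *lookup*, that is, an element of $\mathrm{LOOK}$, records that an atom was assumed on the path to a node. The clock moves one step along $\mathit{prev}$ from a node to its child, and rules (1) and (2) force it to run out. The clock is long enough because no path has to repeat an atom.

Call a structure *certified* if it satisfies $\theta_1\wedge\theta_2$, every true atom over $\tau$ has a name, and $\mathit{prev}$ terminates.

**Lemma 2.** *An infinite structure $\mathbb A$ is a stable model of $\Pi$ iff it has a certified expansion.*

*Proof.* Let $M=\mathrm{Ins}(\mathbb A)$.

"⟸": By $\theta_1$, $M$ is a model of $\Pi^{\mathbb A}$. Suppose that $N\subsetneq M$ is also a model. Choose $p\in M\setminus N$ and let $z$ name $p$. By (3), an element names at most one atom. Call $v$ *safe* if $\mathrm{node}(v)$ holds, $\mathit{goal}\,v=z$, and the key of every lookup $u$ with $\mathit{at}\,u=v$ names an atom of $N$. By (6) and (7), $\mathit{root}\,z$ is safe, since there is no lookup at it.

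Let $v$ be safe. Choose $\gamma$ with $\mathrm{RULE}_\gamma(v)$ and put $\alpha(x_i)=\mathit{val}_iv$. By (8), the instance $(\gamma,\alpha)$ contributes a rule to $\Pi^{\mathbb A}$. By (9) and safety, its premises lie in $N$. Hence some $\zeta_j[\alpha]$ lies in $N$. This atom is true and differs from $p$, so (10) applies to $w=\mathit{child}_jv$.

By (7), the key of a lookup at $w$ is either $\mathit{last}\,w$, which names $\zeta_j[\alpha]\in N$, or the key of a lookup at $\mathit{up}\,w=v$. Thus $w$ is safe. Repeating this step gives $v_0,v_1,\dots$ with

$$\mathit{clock}\,v_{i+1}=\mathit{prev}(\mathit{clock}\,v_i)\ne\mathit{clock}\,v_i$$

for all $i$. This contradicts termination, so $M$ is minimal.

"⟹": Choose an injection $\nu:M\to A$, and interpret $\mathrm{NAME}_P$ and $\mathit{arg}_i$ so that the names are the elements $\nu(p)$, with $\nu(p)$ naming $p$. Choose distinct names $k_i$ for $i<\min(|M|,\omega)$. Put $\mathit{prev}\,k_{i+1}=k_i$, and let $\mathit{prev}$ fix all other elements. Then $\theta_1$ holds and $\mathit{prev}$ terminates.

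Let $p\in M$. No subset of $M\setminus\{p\}$ is a model of $\Pi^{\mathbb A}$. By propositional compactness, the same is true of some finite $\Delta_p\subseteq\Pi^{\mathbb A}$. Let $S_p$ be the set of atoms of $M\setminus\{p\}$ that occur in $\Delta_p$. As $S_p$ is a finite proper subset of $M$, the names $k_0,\dots,k_{|S_p|}$ exist.

The nodes will be the pairs $(p,s)$, where $p\in M$ and $s$ is a sequence over $S_p$ without repetitions. The lookups will be the triples $(p,s,p')$, where $p'$ is an entry of $s$. Each of these two sets has size at most $|A|$, so we identify it with a subset of $A$. Put $\mathit{root}\,\nu(p)=(p,\varepsilon)$, and let $\mathrm{ROOT}$ consist of these nodes. For $v=(p,s)$ define the following.

- Put $\mathit{goal}\,v=\nu(p)$ and $\mathit{clock}\,v=k_{|S_p|-|s|}$.
- If $s=s'p'$, put $\mathit{up}\,v=(p,s')$ and $\mathit{last}\,v=\nu(p')$.
- The set of entries of $s$ violates a rule of $\Delta_p$. Choose an instance $(\gamma,\alpha)$ that yields this rule. Make $\mathrm{RULE}_\gamma(v)$ true for this $\gamma$ only, and put $\mathit{val}_iv=\alpha(x_i)$.
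- Each premise is an entry of $s$. Put $\mathit{look}_iv=(p,s,\vartheta_i[\alpha])$.
- If $\zeta_j[\alpha]\in M\setminus\{p\}$, this atom belongs to $S_p$ and is not an entry of $s$. Put $\mathit{child}_jv=(p,s\,\zeta_j[\alpha])$.

For $u=(p,s,p')$, put $\mathit{at}\,u=(p,s)$ and $\mathit{key}\,u=\nu(p')$. If $s=s'p''$ with $p''\ne p'$, put $\mathit{next}\,u=(p,s',p')$. All remaining function values are arbitrary. Each of (6)–(10) now holds by these definitions. ∎

**Theorem 1.** *From every disjunctive program $\Pi$ one can compute in polynomial time a normal program $\Pi^\circ$, with the same intensional predicates, such that*

$$\mathrm{SM}(\Pi)\equiv_{\mathsf{INF}}\exists f\,\exists g\,\mathrm{SM}(\Pi^\circ),$$

*where $f$ and $g$ are unary functions.*

*Proof.* We first show that the stable models of $\Pi_1\cup\Pi_2$ are exactly the certified structures.

A certified structure satisfies (1) and (2) classically, by (3). Rank each true atom by the number of steps that $\mathit{prev}$ needs to take its name to a fixed point. By (3) and (5), the atom is then supported by an instance of (1) or (2). So Proposition 2 applies.

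Conversely, a stable model satisfies $\theta_1\wedge\theta_2$. Each true atom is supported by an instance of (1) or (2), so it has a name $z$, which is unique by (4). In that instance either $\mathit{prev}\,z=z$, or $\mathit{prev}\,z$ names an atom of smaller rank. Every name names a true atom by (3). By induction on rank, every name therefore reaches a fixed point. All other elements are fixed by (5).

The new symbols are unary and none of them is intensional. Replace them by terms in $f,g$ as in Section 2.2, and call the result $\Pi^\circ$. The equivalence follows from Lemma 2. Formulae (3)–(10) have conjunctive normal forms of polynomial size, and the terms of Lemma 1(a) have linear length. This gives the time bound. ∎

### 3.2 One Binary Predicate

We begin with a normal form. For a term $s(x)$, let $\mathrm{Term}(s)$ say that the function defined by $s$ terminates.

**Lemma 3.** *Over infinite structures, every sentence of $\mathrm{DLP}_{\mathrm F}$ is equivalent to a statement*

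$$\exists h\,(\forall\bar x\,\psi\wedge\mathrm{Term}(s)),\tag{11}$$

*where $h$ is a binary function, $\psi$ is quantifier-free, and $s(x)$ is built from $h$ and $x$ alone.*

*Proof.* Apply Lemma 2 to the program in $\exists\sigma\,\mathrm{SM}(\Pi)$. With new functions $n_P$, the requirement that true atoms have names becomes the universal condition $P(\bar x)\to n_P(\bar x)\approx P(\bar x)$. We are left with existentially quantified symbols, a universal sentence and $\mathrm{Term}(\mathit{prev})$. Replace all the quantified symbols by terms in $h$ as in Section 2.2. ∎

Given (11), we construct a program whose only auxiliary symbol is a binary predicate $E$. The complement of $E$ will be a digraph of out-degree two that encodes $h$.

Write $G(x,y)$ for $\neg E(x,y)$. Let $H(a_1,a_2,a_3)$ be the conjunction of

$$G(v_1,v_2),\quad G(v_2,v_3),\quad G(v_3,v_2),\quad G(v_i,u_i),\quad G(u_i,a_i)\qquad(i=1,2,3)$$

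and the inequalities $v_i\ne v_j$ for $i\ne j$, $u_i\ne v_j$ for all $i,j$, and $u_i\ne a_i$ for all $i$. The six variables $u_i,v_i$ are fresh at each occurrence of $H$. So in a rule body they act as existentially quantified variables.

To *unfold* a rule, repeatedly replace an innermost term $h(t,t')$ by a fresh variable $z$ and add $H(t,t',z)$ to the body. If $H$ defines the graph of $h$, unfolding does not change the meaning of the rule.

Let $\beta$ be the conjunction

$$\begin{aligned}&G(x,y_1)\wedge G(x,y_2)\wedge y_1\ne y_2\wedge y\ne y_1\wedge y\ne y_2\\&\wedge\ H(x,y,z)\wedge H(x,y_1,z_1)\wedge H(x,y_2,z_2)\wedge x'=s(x).\end{aligned}$$

The program $\Pi^E$ consists of the unfoldings of the constraints that impose $\forall\bar x\,\psi$ and of the following rules:

$$\textstyle\bigwedge_{i=1}^3G(x,y_i)\wedge\bigwedge_{i<j}y_i\ne y_j\to\bot\tag{12}$$

$$H(x,y,z)\wedge H(x,y,z')\wedge z\ne z'\to\bot\tag{13}$$

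$$\beta\wedge x'=x\to E(x,y)\tag{14}$$

$$\beta\wedge E(x',y')\to E(x,y)\tag{15}$$

The last two rules do three jobs. They guess the digraph, they force $H$ to be total, and they check termination.

**Theorem 2.** *For every $\varphi\in\mathrm{DLP}_{\mathrm F}$ there is a normal program $\Pi^E$ with $\varphi\equiv_{\mathsf{INF}}\exists E\,\mathrm{SM}(\Pi^E)$, where $E$ is a binary predicate. Moreover, $E$ is its only intensional predicate, and visible symbols occur only in its constraints.*

*Proof.* By Lemma 3, it suffices to compare (11) with $\exists E\,\mathrm{SM}(\Pi^E)$.

"⟸": Consider an infinite stable model of $\Pi^E$. By (12), every $x$ has at most two $G$-successors, so some $E(x,y)$ is true. A supporting instance of any such atom satisfies $\beta$. Hence $x$ has exactly two successors, and $H(x,y,\cdot)$ has a value both for these two and for every other $y$. By (13), $H$ is the graph of a total function $h$. The unfolded constraints then give $\forall\bar x\,\psi$.

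Let $r(x)$ be the least rank of a true atom $E(x,y)$. An instance supporting an atom of that rank shows that $s(x)=x$ or $r(s(x))<r(x)$. Thus $s$ terminates.

"⟹": Let $h$ witness (11). Identify $A$ with $A'\times\omega$, where $|A'|=|A|$. Put $d(b,n)=(b,n+1)$ and $V=A'\times\{0\}$. Partition $V$ into triples $(v^t_1,v^t_2,v^t_3)$, one for each $t=(t_1,t_2,t_3)$ in the graph of $h$. Give every element exactly two $G$-successors, as follows.

| element | successors |
|---|---|
| $v_1^t$ | $v_2^t,\ d(t_1)$ |
| $v_2^t$ | $v_3^t,\ d(t_2)$ |
| $v_3^t$ | $v_2^t,\ d(t_3)$ |
| $d(a)$ | $d(a),\ a$ |

Each $t$ in the graph satisfies $H$, with $v_i=v_i^t$ and $u_i=d(t_i)$. Conversely, suppose that $H(a_1,a_2,a_3)$ holds. Each $v_i$ has two successors other than itself, so it lies in $V$. The arcs among the three distinct elements $v_i$ force $v_i=v^t_i$ for a single $t$. Then $u_i=d(t_i)$ and $a_i=t_i$. So $H$ defines the graph of $h$.

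Let $E$ be the complement of $G$. All constraints hold. Rules (14) and (15) hold classically, because $\beta$ implies that $y$ is not a successor of $x$. Rank $E(x,y)$ by the number of steps that $s$ needs to take $x$ to a fixed point. Every true atom is then supported by (14) or (15), and Proposition 2 applies. ∎

### 3.3 One Unary Function

We now show that these two translations cannot be improved. Let $\Pi_0$ be the program

$$I(x)\to X(x),$$

$$X(x)\wedge D(x,y,z)\to X(y)\vee X(z),$$

$$X(x)\wedge X(y)\wedge R(x,y,z)\to X(u).$$

We shall interpret $D$ and $R$ on a finite part of an infinite domain. The difficulty is that a normal program can use all the other elements as working space. The following weighted form of a lemma of Monien [1985] will show that, with one unary function, only linearly many of them matter.

**Lemma 4.** *Suppose that each member $m$ of a family has a weight in $\omega$ and a set $S(m)$ of at most $c$ elements. For every $q$ there are at most $(c+1)^q$ members, called representatives, with the following property. Whenever $|Y|\le q$ and $S(m)\cap Y=\emptyset$, some representative $m'$ has $S(m')\cap Y=\emptyset$ and weight at most that of $m$.*

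*Proof.* Use induction on $q$. If the family is nonempty, take a member $m_0$ of least weight. If $q>0$, add for each $a\in S(m_0)$ the representatives, for $q-1$, of the members whose sets avoid $a$. If $Y$ misses $S(m_0)$, use $m_0$. Otherwise choose $a\in Y\cap S(m_0)$ and apply the hypothesis to $Y\setminus\{a\}$. ∎

**Theorem 3.** *Let $\varsigma$ consist of at most one unary function and any finite number of unary predicates, propositions and individual constants. Let $\kappa$ be infinite. There is no normal program $\Pi'$ with $\mathrm{SM}(\Pi_0)\equiv_{\mathsf{CARD}_\kappa}\exists\varsigma\,\mathrm{SM}(\Pi')$.*

*Proof.* Suppose that $\Pi'$ exists. We may assume that $\varsigma$ contains a unary function $f$. Let $c\ge1$ bound both the number of atoms and the number of terms, including subterms, in each rule of $\Pi'$. Constants hidden in $O(\cdot)$ depend only on $\Pi'$ and $\varsigma$. Lemma 4 is always used with $q=c$.

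*The structures.* Let $|A|=\kappa$ and let $n\ge2$ be a power of two. Choose in $A$ two disjoint full binary trees, with sets of leaves $U$ and $V$ of size $n$, and a set $W$ of $c+1$ further elements. Let $K_0$ consist of $W$ and the nodes of both trees.

For $R\subseteq U\times V\times W$, define $\mathbb A_R$ as follows. The predicate $I$ holds of the two roots, $D$ relates each inner node to its left and right child, and $X$ holds everywhere. Call $R$ *total* if for all $(x,y)\in U\times V$ there is a $z$ with $R(x,y,z)$. Call it *exact* if this $z$ is always unique.

Then $\mathbb A_R$ is a stable model of $\Pi_0$ iff $R$ is total. Indeed, every model of the reduct contains a leaf of each tree, so it contains everything if $R$ is total. If $(x,y)$ has no $z$, the paths from the roots to $x$ and $y$ form a smaller model.

There are $(c+1)^{n^2}$ exact relations. For each exact $R$, fix an expansion $\mathbb B$ of $\mathbb A_R$ that is a stable model of $\Pi'$. Write $\mathbb B[R']$ for the result of replacing $R$ by $R'\subseteq U\times V\times W$.

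*Moving instances.* The *colour* of an element records which unary predicates hold of it, which individual constants denote it, and whether it lies in $K_0$. An *edge* is a pair $(a,f(a))$. The *span* $Z$ of an instance $(\gamma,\alpha)$ is the set of values of all terms of $\gamma$, including subterms. Thus $|Z|\le c$.

A *move* is an injection $e:Z\to A$ that preserves colours and sends edges within $Z$ to edges. Under the assignment $e\circ\alpha$, each term $t$ of $\gamma$ has value $e(\alpha(t))$. So equalities, unary atoms and propositions keep their truth values. An $R$- or $D$-atom with an argument outside $K_0$ is false both before and after the move.

Let $K=\{f^i(a):a\in K_0,\ 0\le i<c\}$, so that $|K|=O(n)$. Let $Z_0$ be the closure of $Z\cap K_0$ under following edges forward within $Z$. Then $Z_0\subseteq K$. The connected components of $Z\setminus Z_0$, with edge directions ignored, are the *branches* of $Z$.

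No edge enters a branch $Y$ from $Z\setminus Y$. Since $Y$ is connected, at least $|Y|-1$ of its elements have their $f$-value in $Y$. So at most one edge leaves $Y$. If this edge ends in $Z$, its end lies in $Z_0\subseteq K$ and is called the *anchor* of $Y$. Branches are disjoint from $K_0$.

Now regard the atoms $R(t)$, for $t\in U\times V\times W$, as propositional variables. Replace all other atoms by their truth values in $\mathbb B$. Each instance of $\Pi'$ then becomes true or becomes a clause with at most $c$ literals. Let $\Phi$ be the set of these clauses. Thus $\mathbb B[R']$ satisfies $\Pi'$ classically iff $R'\models\Phi$.

*Claim 1.* As $R$ ranges over the exact relations, $\Phi$ takes at most $2^{O(n\log n)}$ values.

Put two branches, of any instances, in the same class if they are isomorphic as coloured digraphs and either have the same anchor or both have none. There are $O(n)$ classes. Apply Lemma 4 to each class, with all weights zero and with the branch itself as its set. Let $B$ be the union of $K$ and all representatives. Then $|B|=O(n)$.

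Given an instance, replace its branches one at a time. For each branch choose a representative of its class that avoids the current positions of the other elements of the span. One exists, because the branch itself avoids them. The result is a move into $B$ that fixes $Z_0$, and the moved instance yields the same clause.

So $\Phi$ is generated by the instances whose span lies in $B$. It is therefore determined by the truth values of the propositions and by the isomorphism type over $K_0$ of $B$ with its colours and edges. The edges form a partial function on $O(n)$ elements, and the claim follows.

*Claim 2.* There is a set $\Lambda\subseteq R$ of $O(n)$ atoms such that $R$ is a minimal model of $\Phi\cup\Lambda$.

First suppose that the predicate $R$ is intensional in $\Pi'$, and take $\Lambda=\emptyset$. Let $R'\subsetneq R$ satisfy $\Phi$. Every $\gamma^-$ that is true in $\mathbb B$ remains true in $\mathbb B[R']$, and $\mathbb B[R']$ satisfies $\Pi'$ classically. So $\mathrm{Ins}(\mathbb B[R'])$ is a smaller model of $\Pi'^{\,\mathbb B}$, which is impossible.

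Now suppose that $R$ is not intensional, and fix ranks as in Proposition 2. Only $O(n)$ true intensional atoms have all their arguments in $K$. These include all true intensional propositions and $D$-atoms. Select one supporting instance for each of them. Every other true intensional atom has the form $Q(a)$ with $a\notin K$.

A *marked instance* $(\gamma,\alpha,Y)$ is an instance with true body together with a branch $Y$ of its span $Z$. Its set is $Z\setminus Y$. Its weight is the largest rank of a premise with no argument in $Y$, or zero if there is no such premise. Put $(\gamma,\alpha,Y)$ and $(\gamma,\alpha',Y')$ in the same class if both of the following hold:

- the map $\alpha(t)\mapsto\alpha'(t)$ is a well-defined isomorphism of the spans, as coloured digraphs, that sends $Y$ onto $Y'$;
- $Y$ and $Y'$ have the same anchor, or both have none.

There are $O(n)$ classes. Apply Lemma 4 to each. Let $\Lambda$ consist of the unnegated $R$-atoms in the bodies of the selected instances and of the representatives. These bodies are true, so $\Lambda\subseteq R$, and $|\Lambda|=O(n)$.

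Let $(\gamma,\alpha)$ support $Q(a)$, where $a\notin K$. Then $a$ lies in a branch $Y$. Take a representative $(\gamma,\alpha',Y')$ of the class of $(\gamma,\alpha,Y)$ whose set avoids $Y$ and whose weight is no larger. Let $e$ be the identity on $Y$, and let it agree with the isomorphism on $Z\setminus Y$. The isomorphism fixes the anchor, if there is one, so $e$ is a move.

The moved instance still has head $Q(a)$. Its $R$- and $D$-literals with no argument in $Y$ are those of the representative, and all its other literals keep their truth values. So its body is true. A premise with an argument in $Y$ is unary and is unchanged. The other premises are those of the representative, and their ranks are below that of $Q(a)$ by the choice of weights. Hence the moved instance supports $Q(a)$. Its unnegated $R$-atoms have all their arguments in $K_0$, so they come from the representative and lie in $\Lambda$.

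Thus every true intensional atom has a supporting instance whose unnegated $R$-atoms lie in $\Lambda$. Let $\Lambda\subseteq R'\subseteq R$ and $R'\models\Phi$. These instances keep true bodies in $\mathbb B[R']$, which is therefore stable by Proposition 2. So $R'$ is total. Since $R$ is exact, $R'=R$. This proves the claim.

*Counting.* A set of clauses with at most $c$ literals each has at most $c^{w}$ minimal models of size $w$. To see this, fix an order on the clauses and build such a model starting from $\emptyset$. The current proper subset of the model violates some clause. The model must contain a new atom that occurs positively in the first such clause. So each of the $w$ steps has at most $c$ choices.

There are at most $2^{O(n\log n)}$ possibilities for $\Lambda$. Claims 1 and 2 therefore give

$$(c+1)^{n^2}\le2^{O(n\log n)}\,c^{n^2},$$

which is false for large $n$. ∎

The three theorems combine into the main result.

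**Theorem 4.** *Let $\varsigma$ be a finite vocabulary and $\kappa$ an infinite cardinal. The following are equivalent.*

1. *$\varsigma$ eliminates disjunction over $\mathsf{INF}$.*
2. *$\varsigma$ eliminates disjunction over $\mathsf{CARD}_\kappa$.*
3. *$\varsigma$ contains two unary functions, or a predicate or function of arity at least two.*

*Proof.* Clearly 1 implies 2, and Theorem 3 shows that 2 implies 3. Assume 3. Two unary functions suffice by Theorem 1, a binary function by Theorem 1 and Lemma 1(b), and a binary predicate by Theorem 2. A symbol of larger arity imitates a binary one if its last argument is repeated. ∎

**Corollary 1.** *$\mathrm{DLP}_{\mathrm F}\simeq_{\mathsf{INF}}\mathrm{NLP}^2$. Furthermore, $\mathrm{DLP}^k\simeq_{\mathsf{INF}}\mathrm{NLP}^k$ iff $k\ge2$, and $\mathrm{DLP}^k_{\mathrm F}\simeq_{\mathsf{INF}}\mathrm{NLP}^k_{\mathrm F}$ iff $k\ge1$.*

*Proof.* The equivalences follow from Theorems 1 and 2. The failures follow from Theorem 3, since $\mathrm{SM}(\Pi_0)\in\mathrm{DLP}^0$. ∎

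## 4 Countable and Uncountable Structures

Theorem 1 keeps the auxiliary symbols that the given program already has, whereas Theorem 2 absorbs them. We now determine exactly which vocabularies can absorb them. Unlike Theorem 4, the answer depends on the cardinality.

For a term $s(x)$ and a unary predicate $Q$, let $T_s$ be the program

$$s(x)=x\to Q(x),\qquad Q(s(x))\to Q(x),\qquad\neg Q(x)\to\bot.$$

By Proposition 2, $\exists Q\,\mathrm{SM}(T_s)$ expresses $\mathrm{Term}(s)$.

**Lemma 5.** *Two unary functions and one unary predicate capture $\mathrm{DLP}_{\mathrm F}$ over $\mathsf{CARD}_{\aleph_0}$.*

*Proof.* Start from (11). Take new constants $0,o$ and new unary functions $\mathit{pre},\mathit{suc},l,r,a,b,\mathit{out},\mathit{dep}$. Let the program contain $T_{\mathit{pre}}$ and constraints imposing

$$\mathit{pre}\,x=x\to x=0,\qquad\mathit{pre}\,x\ne x\to\mathit{suc}(\mathit{pre}\,x)=x,\qquad l(o)=r(o)=0,$$

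$$l(az)=\mathit{suc}(lz),\quad r(az)=rz,\quad l(bz)=lz,\quad r(bz)=\mathit{suc}(rz),$$

$$lz=lz'\wedge rz=rz'\to z=z'.$$

In a stable model, $\mathit{pre}$ terminates, so every element has the form $\mathit{suc}^n(0)$. It follows that $z\mapsto(lz,rz)$ is a bijection onto $A^2$. Hence the conjunction $lz=x\wedge rz=y\wedge\mathit{out}\,z=w$, with $z$ fresh, defines the graph of a total binary function $h$. Using this conjunction in place of $H$, add the unfolded constraints for $\forall\bar x\,\psi$ and for

$$s(x)\ne x\to\mathit{dep}(s(x))=\mathit{pre}(\mathit{dep}\,x)\wedge\mathit{dep}(s(x))\ne\mathit{dep}\,x.$$

The last condition makes $s$ terminate. So every stable model satisfies (11).

Conversely, suppose that $h$ witnesses (11) on $A=\omega$. Take the usual zero, successor and predecessor, with $\mathit{pre}\,0=0$. Obtain $l,r,a,b,o$ from a bijection between $\omega$ and $\omega^2$, and put $\mathit{out}\,z=h(lz,rz)$. Let $\mathit{dep}\,x$ be the number of steps that $s$ needs to take $x$ to a fixed point. With $Q=A$, this is a stable model.

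Finally, replace the new constants and functions by terms in $f,g$ as in Section 2.2. ∎

**Lemma 6.** *If $\kappa$ is uncountable, then $\forall x\forall y\exists z\,R(x,y,z)$ is not equivalent over $\mathsf{CARD}_\kappa$ to any sentence of $\mathrm{NLP}^1_{\mathrm F}$.*

*Proof.* Suppose that it is equivalent to $\exists\varsigma\,\mathrm{SM}(\Pi')\in\mathrm{NLP}^1_{\mathrm F}$. Let $|A|=\kappa$, and let $R$ be the graph of an injection $p:A^2\to A$. Fix a stable expansion, with ranks and supporting instances. A true intensional atom of positive arity is determined by its predicate and its last argument. This holds even if $R$ is intensional, because $p$ is injective.

Expand the structure further to $\mathbb B$, as follows. For each intensional $P$ and each $k$, add a predicate $P_k$ for the $P$-atoms of rank $k$. For each intensional $P$ of positive arity and each variable $x$ of $\Pi'$, add a unary function $w_{P,x}$. It maps the last argument of a true $P$-atom to the value of $x$ in the chosen supporting instance.

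Let $t_0,t_1,\dots$ list all compositions of the unary functions of $\mathbb B$, including the identity. Let $\lambda(a)$ be the finite set of pairs $(P,k)$ such that $a$ is the last argument of a tuple in $P_k$. Since $\lambda$ has countably many values, there are uncountable sets $A_0\supseteq A_1\supseteq\cdots$ such that $\lambda\circ t_n$ is constant on $A_n$.

Choose $a_n,b_n\in A_n$ recursively so that $p(a_n,b_n)$ differs from $t_i(a_n)$ and $t_i(b_n)$ for all $i\le n$, and from $p(a_i,b_i)$ for all $i<n$. This is possible. An $m$-element subset $S$ of $A_n$ gives $m^2$ values of $p$, while the earlier values and the sets $t_i(S)$ for $i\le n$ contain at most $(n+1)m+n$ elements.

Take an ultrapower of $\mathbb B$ by a nonprincipal ultrafilter on $\omega$, with $A$ embedded diagonally. Let $a^*,b^*$ be the elements represented by $(a_n),(b_n)$, and put

$$C=A\cup\{t_i(a^*),\,t_i(b^*):i\in\omega\}.$$

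This set has size $\kappa$ and is closed under all functions. The substructure on $C$ satisfies $\Pi'$ classically, because the rules are universal.

Every element of $C$ is represented by a sequence on which $\lambda$ is eventually constant. So each true intensional atom over $C$ lies in some $P_k$, and we give it rank $k$. For fixed $P$ and $k$, it is a first-order property that the functions $w_{P,x}$ provide supporting instances for the atoms in $P_k$. It transfers to the ultrapower by Łoś's theorem, and the instances stay in $C$. True intensional propositions keep their supporting instances in $A$. By Proposition 2, the substructure on $C$ is a stable model of $\Pi'$.

However, the only $z$ in the ultrapower with $R(a^*,b^*,z)$ is represented by $(p(a_n,b_n))$. By the choice of $a_n$ and $b_n$, it is not in $C$. This is a contradiction. ∎

**Theorem 5.** *Let $\kappa$ be infinite. A finite vocabulary $\varsigma$ captures $\mathrm{DLP}_{\mathrm F}$ over $\mathsf{CARD}_\kappa$ iff it contains a predicate of positive arity and one of the following holds:*

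1. *$\varsigma$ contains a symbol of arity at least two;*
2. *$\kappa=\aleph_0$ and $\varsigma$ contains two unary functions.*

*Over $\mathsf{INF}$, the same is true with alternative 2 omitted.*

*Proof.* "⟸": Over $\mathsf{INF}$, a predicate of arity at least two suffices by Theorem 2. A unary predicate and a function of arity at least two also suffice: express (11) by $T_s$ and constraints. The remaining case is Lemma 5.

"⟹": Suppose that $\varsigma$ has no predicate of positive arity. Let $s$ be a visible unary function, and suppose that $\exists\varsigma\,\mathrm{SM}(\Pi')$ expresses $\mathrm{Term}(s)$ over $\mathsf{CARD}_\kappa$. All intensional predicates of $\Pi'$ are propositions, so $\mathrm{SM}(\Pi')$ is equivalent to a first-order sentence. It has a model of size $\kappa$ in which $s$ terminates but has arbitrarily long orbits. By compactness and the Löwenheim–Skolem theorem, it has a model of size $\kappa$ in which $s$ does not terminate. This is a contradiction.

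Next suppose that all symbols of $\varsigma$ have arity at most one. Theorem 3 shows that $\varsigma$ contains two unary functions. The sentence of Lemma 6 is expressed, with auxiliary $P$, by the rules $R(x,y,z)\to P(x,y)$ and $\neg P(x,y)\to\bot$. So Lemma 6 gives $\kappa=\aleph_0$. ∎

## 5 Arbitrary Structures

Zhang and Zhang [2013] showed that all disjunctive programs can be translated over arbitrary structures iff they all can be translated over finite structures. Combining their method with Theorem 2 gives a version that applies to each sentence separately and preserves the arity.

**Theorem 6.** *Let $k\ge2$ and $\varphi\in\mathrm{DLP}_{\mathrm F}$. Then $\varphi$ is equivalent to a sentence of $\mathrm{NLP}^k$ over all structures iff it is equivalent to one over finite structures. The same holds for $\mathrm{NLP}^k_{\mathrm F}$.*

*Proof.* Only the direction from right to left needs a proof. Let $\varphi\equiv_{\mathsf{FIN}}\exists\sigma\,\mathrm{SM}(\Pi^\star)$, with the latter sentence in the given class. Take $\Pi^E$ from Theorem 2. We define three more programs, with new auxiliary predicates of arity at most two.

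- $\Pi_{\rm fin}$ has the rules $F(x)\to Q(x)$, $\ Q(x)\wedge S(x,y)\to Q(y)$ and $S(x,y)\wedge F(y)\to C$. Its constraints say that $F$ has at most one element, $S$ is a partial function, $Q$ holds everywhere and $C$ is true. It has a stable model on $A$ iff $A$ is finite.
- $\Pi_{\rm inf}$ has the rule $L(x,y)\to O(x)$. Its constraints say that $L$ is irreflexive and transitive and that $O$ holds everywhere. It has a stable model on $A$ iff $A$ is infinite.
- $\Pi_{\rm ch}$ has the rule $N_P(z)\wedge\bigwedge_iJ_i(z,x_i)\to P(\bar x)$ for each visible $P$ that is intensional in $\Pi^\star$. On an infinite domain, $N_P$ and $J_i$ can be chosen so that these rules derive any prescribed relations.

Take a new proposition $B$. Add $B$ to every body of $\Pi^E\cup\Pi_{\rm inf}\cup\Pi_{\rm ch}$, add $\neg B$ to every body of $\Pi^\star\cup\Pi_{\rm fin}$, and form the union. In any structure, one of these two halves has only false bodies. By Proposition 2, the structure is stable iff it is stable for the other half and the auxiliary intensional predicates of the idle half are empty.

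So a stable expansion with $B$ false exists exactly for the finite models of $\varphi$. Since visible symbols occur only in the constraints of $\Pi^E$, a stable expansion with $B$ true exists exactly for the infinite models of $\varphi$. ∎

## 6 Related Works and Conclusion

For Herbrand structures with function symbols, the expressive power of normal and disjunctive programs was determined by Schlipf [1995] and by Eiter and Gottlob [1997]. The translation over all infinite structures is due to Zhang and Zhang [2013]. Their extended version [2014], which led to the journal paper [2017], simplifies it but retains ternary encoding predicates. From their work we take the representation of ground atoms by domain elements, the finiteness of derivations, and the case distinction of Section 5. Zhou [2015] proved that disjunctive programs are more expressive than normal ones when no auxiliary symbols are allowed, and that this persists with auxiliary predicates if $\mathrm{NP}\ne\mathrm{coNP}$. Theorem 3 needs no complexity assumption, and it holds at each infinite cardinality with the largest kind of auxiliary vocabulary for which a separation is possible.

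Several tools used here are classical, in addition to those credited above. The trees in Lemma 2 are the case-splitting trees of model generation [Manthey and Bry, 1988]. Guessing successors through negation follows the treatment of choice by Saccà and Zaniolo [1990]. The last count in Theorem 3 is a standard search-tree argument, and covering a function by bounded-width clause sets is familiar from lower bounds for depth-three circuits [Håstad et al., 1995; Paturi et al., 1999]. To our knowledge, the use of the program's own atoms as a clock, the translation with a single predicate, the two lower bounds and the resulting classifications are new.

Theorems 4 and 5 settle which auxiliary vocabularies work for all programs over infinite structures. It remains to describe the individual programs for which one unary function is enough. Our results give no new bound over finite structures, but Theorem 6 shows that any arity above two needed over arbitrary structures is already needed there.
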